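\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\sign}{\operatorname{sign}}

\title{Bet and Forget: A Two-Thirds Law for Anytime-Valid\\
Calibration Audits with Dependent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile forecaster should be calibrated in each of the $k$ contexts that its
auditor can distinguish. Betting audits of this property are valid however the
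contexts arrive. We determine how fast any valid audit can be. Suppose that each
context has an unknown fixed coverage error, that the average absolute error is
of order $\eps$, and that the context process is arbitrary. At quantile level
$\alpha$ and test level $\gamma$, the minimax expected rejection time is, up to
universal constants,
\[
 \frac k\eps+\frac{\alpha(1-\alpha)}{\eps^2}
 \Bigl(k^{2/3}\log^{1/3}(1/\gamma)+\log(1/\gamma)\Bigr).
\]
The exponent $2/3$ lies strictly between the exponent $1/2$ for testing with
independent data and the exponent $1$ for learning. It is attained by an explicit
skeptic that repeatedly discards what it has learned. In contrast, every audit
based on the current table of counts needs order $k/\eps^2$ rounds. This
includes chi-square tests, Bayes factors, and all rejection certificates derived
from regret against a fixed bet. For a joint audit of a grid of quantiles, we
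determine the rate for small $\eps$ up to the cube root of a logarithm.
\end{abstract}

\section{Introduction}

Forecast errors that cancel on average may still be predictable from context
\citep{christoffersen}. A demand forecast, for example, can run high for some
products and low for others. A useful audit therefore conditions on features.
Even a few categorical features produce a large number $k$ of contexts, so the
cost of an audit is largely a question of how it scales with $k$.

With independent observations, testing is much cheaper than learning. Estimating
$k$ coverage errors of size $\eps$ takes order $k/\eps^2$ observations, whereas
detecting their presence takes order $\sqrt k/\eps^2$
\citep{ingster,paninski}. Operational contexts are rarely independent. Products
are withdrawn and promotions are extended in response to recent sales, by people
who know things that the auditor does not.

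\citet{antonov} address this setting through testing by betting. Their audits
are valid under arbitrary dependence and continuous monitoring. To obtain power,
their auditor, or ``skeptic,'' learns a profitable feature-dependent bet, and
the learner's regret enters the bound on the rejection time. This raises a basic
question. Without independence, must an auditor learn the miscalibration in
order to detect it?

We answer this question for categorical features. Detection remains cheaper than
learning, but the square-root law fails, and the correct exponent is $2/3$.
Reaching it requires a different kind of audit. The table of counts by context
and outcome determines the usual likelihood for the coverage errors, yet an
audit based on that table cannot improve on the learning rate. The additional
evidence is in the order of the observations.

\subsection{Related work and contributions}

The closest work is that of \citet{antonov}, whose calibration null we adopt.
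They bound the expected rejection time by a regret-dependent certification time
plus $1/(2\kappa^2)$, where their edge $\kappa$ is at most of order $\eps^2$
when the coverage errors have size $\eps$. They do not give a lower bound, and
they list the aggregation of evidence across quantiles as open. Earlier
anytime-valid forecast tests include those of \citet{arnold}, \citet{casgrain}
and \citet{wang}. Reductions from power to regret appear in \citet{casgrain} and
\citet{shekhar}.

\citet{agrawal} study optimal rejection times for i.i.d.\ data. \citet{sandoval}
and \citet{imbens} test a global null over several arms and design sampling
rules that improve power. Our auditor has no control over the sampling. With
i.i.d.\ uniform contexts and $d$ equiprobable outcomes, our problem is a case of
uniformity testing on $kd$ cells, which has sample complexity
$(\sqrt{kdL}+L)/\eps^2$ at error probability $e^{-L}$ \citep{diakonikolas}.
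\citet{wolfer} treat identity testing against a known ergodic Markov chain. For
linear models, adaptive covariates are known to worsen estimation and
self-normalized bounds \citep{lai,lattimore,chen}. We know of no earlier minimax
rate for a discrete conditional law under an unrestricted context process.

Our lower bound uses the random-sign prior and second-moment method of
\citet{ingster} and \citet{paninski}. The step that resets the auditor's
posterior is an instance of the splitting idea of \citet{aumann}. Our upper
bound shares with \citet{kim} the idea of learning a direction on one part of
the data and testing it on another. The contributions are as follows.

\begin{enumerate}
\item \textbf{The minimax rejection time.} For one quantile we give matching
bounds in all of $k$, $\eps$, $\alpha$ and $\gamma$
(Theorem~\ref{thm:single}). We extend them to joint audits of many quantiles
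(Theorem~\ref{thm:grid}).
\item \textbf{An optimal skeptic that forgets.} In each context, it chooses its
direction from the most recent block of visits alone. Its guarantee allows
unequal errors and arbitrary visit frequencies (Theorem~\ref{thm:boundary}), and
a version of it needs neither $\eps$ nor a horizon (Corollary~\ref{cor:anytime}).
\item \textbf{A barrier for likelihood and regret methods.} We find the minimax
rejection time among audits based on the table of counts, and it is linear in
$k$ (Theorem~\ref{thm:table}).
\end{enumerate}

\section{Anytime audits with dependent contexts}

\textbf{The audit game.}
In round $t$ a context $X_t\in[k]$ is revealed, the forecaster issues quantiles
$\widehat q_{t,1}\le\dots\le\widehat q_{t,d-1}$, and the outcome $Y_t$ is
observed. The auditor records the bin
$B_t=1+\#\{l:\widehat q_{t,l}<Y_t\}\in[d]$. Let $p$ be the vector of nominal bin
probabilities. We consider two designs. The \emph{single-level} design has $d=2$
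and $p=(\alpha,1-\alpha)$, for any $\alpha\in(0,1)$. The \emph{grid} design has
levels $1/d,\dots,(d-1)/d$, so $p$ is uniform. In both,
\[
 v:=p_a(1-p_a)\ \text{ does not depend on }a,\qquad\text{and we put}\quad V:=dv\le1.
\]
The monitoring information is
$\mathcal H_{t-1}=\sigma(X_1,B_1,\dots,X_{t-1},B_{t-1},X_t)$. By the tower
property, the conditions below hold for this filtration whenever they hold for
a richer one.

\begin{definition}[Null and alternatives]
The null $\mathcal P_0$ consists of all laws with
$P(B_t=a\mid\mathcal H_{t-1})=p_a$ for all $t$ and $a$. A law $Q$ is
\emph{stable} if there are vectors $\theta_1,\dots,\theta_k\in\mathbb R^d$ with
\[
 Q(B_t=a\mid\mathcal H_{t-1})=p_a+\theta_{X_t}(a)\qquad\text{for all }t,a.
\]
Its \emph{cumulative miscalibration} is $\cE_t=\sum_{s\le t}\|\theta_{X_s}\|_1$.
The class $\mathcal Q_\eps$ consists of the stable laws with $\cE_t\ge\eps t$
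almost surely for every $t$.
\end{definition}

Neither hypothesis restricts the law of $X_t$ given the past. It may be
nonstationary, and it may be related to the errors $\theta_j$. In the
single-level design, $\cE_t/(2t)$ is the average absolute coverage error.

\medskip\noindent\textbf{Audits and bets.}
A level-$\gamma$ \emph{audit} is a possibly randomized stopping time $\tau\ge1$
of the sequence $(X_t,B_t)$ such that $P(\tau<\infty)\le\gamma$ for all
$P\in\mathcal P_0$. The minimax rejection time is
\[
 T^\star:=\inf_\tau\ \sup_{Q\in\mathcal Q_\eps}\E_Q[\tau].
\]
Predictable bets $g_t:[d]\to[-1/4,1/4]$ generate the wealth process
\begin{equation}\label{eq:wealth}
 M_t=\prod_{s\le t}\bigl(1+g_s(B_s)-\langle p,g_s\rangle\bigr).
\end{equation}
This is a test martingale for $\mathcal P_0$, that is, a nonnegative martingale
starting at one. So is any fixed mixture of such processes. Stopping when a test
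martingale reaches $1/\gamma$ gives a level-$\gamma$ audit \citep{ville}.

Throughout, $\gamma\le1/16$ and $0<\eps\le V/2$. The letters $c$ and $C$ denote
positive universal constants that may change between appearances, and $\asymp$
denotes equality up to such constants.

\section{Minimax power and stopping times}

All proofs are in Appendix~\ref{app}.

\begin{theorem}[The two-thirds law]\label{thm:single}
In the single-level design, with $L=\log(1/\gamma)$,
\[
 T^\star\asymp\frac k\eps+\frac{\alpha(1-\alpha)}{\eps^2}\bigl(k^{2/3}L^{1/3}+L\bigr).
\]
\end{theorem}

This is the case $d=2$ of the next result. For $L\ge1$, define
\[
 \Lambda=\min\Bigl\{d,\ \log\Bigl(e+\frac k{dL}\Bigr)\Bigr\},\qquad
 \Psi(L)=L+\sqrt{kdL}+(k^2dL\Lambda)^{1/3}.
\]

\begin{theorem}[Joint audits of several quantiles]\label{thm:grid}
In either design, with $L=\log(1/\gamma)$,
\[
 c\Bigl[\frac k\eps+\frac V{\eps^2}\bigl(L+\sqrt{kdL}+(k^2dL)^{1/3}\bigr)\Bigr]
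 \le T^\star\le C\Bigl[\frac{kd}\eps+\frac V{\eps^2}\Psi(L)\Bigr].
\]
The lower bound uses only laws with $\|\theta_j\|_1=\eps$ for every $j$.
\end{theorem}

\begin{remark}[When dependence is costly]
Consider a grid and suppose that $\eps\le\Psi(L)/(kd)$. The two bounds then
differ by at most $C\Lambda^{1/3}$. If $k\le dL$, they match and equal the rate
for independent uniform contexts. If $k>dL$, dependence costs a factor of at
least $c(k/(dL))^{1/6}$.
\end{remark}

\paragraph{Why forgetting helps.}
Here is the intuition for fixed $\alpha$ and $\gamma$. Suppose that the skeptic
estimates the sign of a context's error from a block of $m$ visits and bets on
that sign during the next $m$ visits. Per unit stake, its expected gain is about
$\eps^2\sqrt m$ per round, against noise of size $\sqrt T$ over $T$ rounds. The
context process can respond by abandoning a context when the current guess is
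right. This removes a gain of $m\eps$, but it can happen only once in each
context. Detection thus calls for
$T\eps^2\sqrt m\gtrsim\sqrt T+km\eps$. Optimizing over $m\ge1$ gives
$T\asymp k/\eps+k^{2/3}/\eps^2$.

Unequal errors need more care. Briefly visited contexts may carry all the signal,
or they may cause losses that mask it. We handle the first case with short
initial blocks and the second with stakes that increase gradually.

\begin{definition}[The forgetful skeptic]\label{def:skeptic}
Fix an integer $T\ge1$ and a real $L\ge1$. If $L>kd$, first replace $k$ by
$\lceil L/d\rceil$, adding contexts that never occur. Put
\[
 I=\max\Bigl\{1,\Bigl(\frac{k\Lambda^2}{dL}\Bigr)^{1/3}\Bigr\},\qquad
 y=\Bigl(\frac{LI^3}{kd}\Bigr)^{1/4},\qquad
 m=2^J\lceil1/v\rceil,\qquad
 \lambda=\frac{c_0y^2}{I^3\sqrt{vm}},
\]
where $J\ge0$ is the least integer with $m\ge T/(kI)$, and $c_0$ is a universal
constant fixed in the proof.
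\begin{enumerate}
\item Divide the successive visits to each context into blocks
$i=-J,-J+1,\dots$ of lengths $\ell_i=2^{\min(i,0)}m$.
\item A completed block of length $\ell$ with bin counts $(N_a)$ has the
\emph{score} $h(a)=F_a(N_a-1)+F_a(N_a)-1\in[-1,1]$, where $F_a$ is the
$\mathrm{Binomial}(\ell,p_a)$ distribution function.
\item During block $i+1$ of context $j$, bet $g_t=\lambda w_ih_{j,i}$. Here
$h_{j,i}$ is the score of its block $i$, and $w_i=\min\{I,\max(1,i)\}$. Do not
bet in a context's first block. Call the resulting wealth $M^+$.
\end{enumerate}
A second account $M^-$ covers the first blocks. In the single-level design, label
the bins so that $\alpha\le1/2$, and bet $(1/8,-1/8)$ during first blocks and
zero otherwise. In the grid design take $M^-\equiv1$. The skeptic's wealth is
$M^{T,L}=(M^++M^-)/2$.
\end{definition}

\begin{theorem}[Detection boundary]\label{thm:boundary}
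Let $\Delta(T,L)=kd+L+\sqrt{VT\Psi(L)}$. The process $M^{T,L}$ is a test
martingale for $\mathcal P_0$. Under every stable law, with probability at least
$1-4e^{-L}$,
\[
 \cE_t\ge C\Delta(T,L)\quad\Longrightarrow\quad M_t^{T,L}\ge e^L
 \qquad\text{for all }t\le T.
\]
\end{theorem}

\begin{corollary}[Unknown horizon and error size]\label{cor:anytime}
There is a level-$\gamma$ audit $\tau$, depending only on $k$, $p$ and $\gamma$,
such that under every stable law, with probability at least $1-\gamma$,
\[
 \cE_t\le C\Delta\bigl(t,\ \log(\log(4t)/\gamma)\bigr)\qquad\text{for all }t<\tau.
\]
\end{corollary}

\paragraph{Audits based on counts.}
Let $\mathsf N_t(j,a)=\#\{s\le t:X_s=j,\,B_s=a\}$. Call an audit
\emph{table-based} if $\tau=\inf\{t\ge1:\mathsf N_t\in\mathcal R\}$ for some set
$\mathcal R$ of tables. The table determines $t$, so thresholds may vary with
time. Define $T^{\rm tab}$ as $T^\star$, with the infimum restricted to these
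audits.

\begin{theorem}[Counts give only the learning rate]\label{thm:table}
In the single-level design,
\[
 T^{\rm tab}\asymp\frac{\alpha(1-\alpha)}{\eps^2}\bigl(k+\log(1/\gamma)\bigr).
\]
\end{theorem}

\begin{remark}[Consequence for regret-to-power arguments]
Pearson's statistic, the generalized likelihood ratio, and every mixture of fixed
bets are functions of the table. The theorem also limits arguments based on
regret. Suppose that a learner has pathwise regret at most a deterministic $r_t$
against some class of fixed context-dependent bets. Rejection is certified once
the best comparator's log-wealth reaches $r_t+\log(1/\gamma)$. This certificate
is itself a valid table-based audit. Hence no choice of learner or comparator
class lets such a certificate beat the rate $Vk/\eps^2$.
\end{remark}

\begin{remark}[Other classes of error patterns]
Let $\mathcal C$ be a class of $\{\pm1\}$-valued functions on any feature space,
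with mistake-tree dimension at least $k$ \citep{littlestone}. The lower bound of
Theorem~\ref{thm:single} also holds against hit probabilities
$\alpha+\eps f(X_t)/2$, $f\in\mathcal C$. In Appendix~\ref{app:lower}, take the
$j$th context to be the node of a shattered tree reached by the first $j-1$
signs. This reveals only the signs of abandoned contexts, so the proof is
unchanged. Thus $2/3$ is the smallest exponent that any such class can have in
terms of this dimension.
\end{remark}

\section{Conclusion}

Arbitrary dependence in the features moves the cost of a conditional calibration
audit from $\sqrt k$ to $k^{2/3}$. Methods that summarize the data by counts pay
$k$, and a skeptic with short memory attains the optimum. The proofs use only
the pairs $(X_t,B_t)$, so the results apply equally to testing whether $k$ coins
or dice have their nominal law when an unknown rule decides which one is thrown.

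Some questions remain. For large grids, our bounds differ by the factor
$\Lambda^{1/3}$ and in the term of order $1/\eps$. Validity requires only the
null, but our power guarantees require a fixed error in each context. We have
not optimized the constants, and practical use would need better ones.

\appendix
\section{Theoretical details}\label{app}

\subsection{Supporting lemmas}

\begin{lemma}[From predictable gain to wealth]\label{lem:wealth}
Suppose that $\|g_t\|_\infty\le b_t\le1/4$ with $b_t$ predictable, and let $z>0$.
Under a stable law, with probability at least $1-e^{-z}$, the wealth
\eqref{eq:wealth} satisfies
\[
 \log M_t\ge\sum_{s\le t}\Bigl\{\langle\theta_{X_s},g_s\rangle
 -4b_s^2\bigl(V+\|\theta_{X_s}\|_1\bigr)\Bigr\}-z\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Fix a round, drop its index, and put $f=g-\langle p,g\rangle$. Then
$|f|\le2b\le1/2$, so $(1+f)^{-1}\le1-f+2f^2$. Two independent draws from $p$
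differ with probability $V$, which gives $\E_pf^2\le2b^2V$. Hence
$\E_{p+\theta}f^2\le2b^2(V+\|\theta\|_1)$. Also
$\E_{p+\theta}f=\langle\theta,g\rangle$. It follows that $M_t^{-1}$ times the
exponential of the displayed sum is a nonnegative supermartingale. Apply
Ville's inequality.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
Let $h$ be the score of $\ell\ge1/v$ independent draws from $p+\theta$. Put
$D=\langle\theta,h\rangle$, $\bar D=\E D$, $\sigma=\sqrt{v/\ell}$ and $K=1000$.
Then $\bar D\ge0$, and
\begin{align}
 \|\theta\|_1&\le K\bar D/\eta+d\eta\sigma &&(0<\eta\le1),\label{eq:mean}\\
 \E e^{s(D-\bar D)}&\le\exp(Ks^2\sigma\bar D) &&(s\in\mathbb R),\label{eq:mgf}\\
 \Pr\bigl(|D-\bar D|>\nu\bar D+zK\sigma/\nu\bigr)&\le2e^{-z} &&(\nu>0,\ z\ge0).\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Let $N$ be the vector of counts. Independently draw
$N'\sim\mathrm{Multinomial}(\ell,p)$ and i.i.d.\ variables $U_a$, uniform on
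$(-1/2,1/2)$. Put $\xi_a=\sign(N_a-N'_a+U_a)$, so that $h(a)=\E[\xi_a\mid N]$.
Let $\mu_a=\sign(\theta(a))\,\E\xi_a$ and $x_a=|\theta(a)|/\sigma$. Then
$\bar D=\sum_a|\theta(a)|\mu_a$. We claim that
\begin{equation}\label{eq:sign}
 \mu_a\ge\tanh(x_a/500).
\end{equation}

Fix $a$ with $\theta(a)\ne0$ and write $x=x_a$. Replacing the bin by its
complement leaves $v$ unchanged, so assume $\theta(a)>0$. The variable
$W=N_a-N'_a$ is a sum of $\ell$ independent steps in $\{-1,0,1\}$. The
probabilities $p_\pm$ of the steps $\pm1$ satisfy $p_+-p_-=\theta(a)$ and
$p_-\le v$. By continuity, assume $p_->0$. The likelihood ratio between the step
sequence and its negative is $(p_+/p_-)^W$. So $\mu_a=\Pr(W>0)-\Pr(W<0)$ is the
total variation distance between these two laws, and
\[
 \mu_a=\E\tanh\bigl(\tfrac12|W|\log(p_+/p_-)\bigr).
\]
Note that $\theta(a)/v=x/\sqrt{\ell v}\le x$. If $x\ge1$, bounding $1-\mu_a$ by
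the Hellinger affinity gives
\[
 1-\mu_a\le\bigl(1-(\sqrt{p_+}-\sqrt{p_-})^2\bigr)^\ell
 \le\exp\Bigl(-\frac{\ell\theta(a)^2}{4v+2\theta(a)}\Bigr)\le e^{-x/6},
\]
and hence $\mu_a\ge\tanh(x/12)$. If $x\le1$, then
$\log(p_+/p_-)\ge x/(2\sqrt{\ell v})$. The variable $W-\E W$ is a sum of $2\ell$
independent centered terms bounded by one, and
$\operatorname{Var}W\ge\ell v\ge1$. Its fourth moment is therefore at most
$4(\operatorname{Var}W)^2$, so $\E W^4\le32(\E W^2)^2$. The Paley--Zygmund
inequality gives $\Pr(|W|\ge\sqrt{\ell v}/2)\ge9/512$. Thus
$\mu_a\ge\frac9{512}\tanh(x/8)\ge x/500$, which proves \eqref{eq:sign}.

For \eqref{eq:mean}, observe that $\mu_a\ge\eta/K$ if $x_a\ge\eta$, and that
$|\theta(a)|\le\eta\sigma$ otherwise.

For \eqref{eq:mgf}, we use the inequality of \citet{kearns}: a $\pm1$ variable
$\xi$ with mean $\mu=\tanh\beta>0$ satisfies
$\log\E e^{u(\xi-\mu)}\le u^2\mu/(2\beta)$ for all real $u$. (This is the
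tangent-line bound for the concave function $z\mapsto\log\cosh\sqrt z$.)
Together with \eqref{eq:sign}, it yields
\[
 \log\E e^{s\theta(a)(\xi_a-\E\xi_a)}\le250s^2\sigma|\theta(a)|\mu_a .
\]
Multinomial vectors are negatively associated. This property is preserved by
negating the whole vector, by joining independent families, and by applying
increasing functions to disjoint subfamilies \citep{joagdev}. So $(\xi_a)$ is
negatively associated. The moment generating function of the sum over
$\{a:\theta(a)>0\}$ is then at most the product of the individual ones, and
likewise for $\{a:\theta(a)<0\}$. Combining the two sums by Cauchy--Schwarz gives
the bound $\exp(500s^2\sigma\bar D)$. Jensen's inequality, conditionally on $N$,
transfers it to $D$. Finally, \eqref{eq:tail} follows from \eqref{eq:mgf} and
Markov's inequality with $s=\pm\nu/(K\sigma)$.
\end{proof}

\subsection{Proofs of the upper bounds}

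\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
If $k$ was enlarged, then $kd\le2L$ afterwards, and $\Delta$ grew by at most a
constant factor. So assume $L\le kd$. Then
$y^4=\max\{L/(kd),\Lambda^2/d^2\}$, and therefore
\begin{equation}\label{eq:y}
 \Lambda/d\le y^2\le1 .
\end{equation}
Put $S=\sqrt{vm}\ge1$ and $\sigma=S/m$, and take $c_0=1/(112K)$. Since
$\lambda I\le1/4$, the wealth is a test martingale.

We realize the stable law as follows. For each context $j$, draw in advance an
independent i.i.d.\ sequence from $p+\theta_j$. Generate $X_t$ from its
conditional law given the observed past, using external randomness, and let
$B_t$ be the next unused entry of sequence $X_t$. The variables
$D_{j,i}=\langle\theta_j,h_{j,i}\rangle$ are now defined for every block, whether
or not it is played, and they are independent.

Fix $t\le T$ and a context, whose index we suppress. Write $\bar D_i=\E D_i$ and
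$\tilde D_i=D_i-\bar D_i$. Let $\bar D$ be the common value of $\bar D_i$ for
$i\ge0$. Let $u_i$ be the number of visits made in block $i$ by time $t$, and let
$n$ be the last index with $u_n>0$. Unvisited contexts contribute nothing below.
The context's predictable gain is $\lambda G$, where
\[
 G=\sum_iu_{i+1}w_iD_i.\qquad\text{Also put}\quad\bar G=\sum_iu_{i+1}w_i\bar D_i\ge0.
\]
If $n\ge2$, then blocks $0,\dots,n-1$ are complete, so
$\bar G\ge m\bar D\sum_{i=0}^{n-2}w_i$. We have $w_{i+2}\le3w_i$ for $i\ge0$, and
$w_i\ge iw_n/n$ for $1\le i\le n$. Hence, for $n\ge2$,
\begin{equation}\label{eq:ramp}
 \tfrac12\,nw_nm\bar D\le m\bar D\sum_{i=2}^nw_i\le3\bar G .
\end{equation}

\emph{Step 1: $\bar G$ controls the miscalibration.}
Apply \eqref{eq:mean} with $\eta=y$ to the blocks $i\le0$. Since
$u_{i+1}\le2\ell_i$,
\[
 \sum_{i\le0}u_{i+1}\|\theta\|_1\le K\bar G/y+2dyS\sum_{i\le0}2^{i/2}\le K\bar G/y+7dyS .
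\]
If $n\ge2$, there are at most $nm$ later visits. By \eqref{eq:mean} with
$\eta=y/w_n$ and by \eqref{eq:ramp},
\[
 nm\|\theta\|_1\le6K\bar G/y+dyS(1+n/I).
\]
Over the contexts with $n\ge2$, the values of $n$ sum to at most $T/m\le kI$.
Let $\cE_t^-$ be the part of $\cE_t$ that comes from first blocks, and let
$\cE_t^+=\cE_t-\cE_t^-$. Summing over contexts gives
\begin{equation}\label{eq:step1}
 \cE_t^+\le\frac{7K}y\sum_j\bar G_j+9kdyS .
\end{equation}

\emph{Step 2: the loss from abandoning a context.}
Define
\[
 R=\frac1S\sum_{i\le1}\ell_{i+1}\bigl(|\tilde D_i|-\bar D_i/8\bigr)_+,\qquad
 R'=\frac1\sigma\sup_{i\ge2}w_i\bigl(|\tilde D_i|-i\bar D/48\bigr)_+ .
\]
These variables depend only on the context's own sequence, and not on $t$. The
terms of $G-\bar G$ with $i\le1$ sum to at least $-\bar G/8-SR$. The remaining
terms agree with those of $m\sum_{i=2}^nw_i\tilde D_i$ except at $i=n-1$ and
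$i=n$. For $2\le i\le n$, \eqref{eq:ramp} gives
$mw_i|\tilde D_i|\le\bar G/8+SR'$. Therefore, with an empty sum if $n<2$,
\begin{equation}\label{eq:decomp}
 G\ge\tfrac58\bar G+m\sum_{i=2}^nw_i\tilde D_i-S(R+2R').
\end{equation}

By \eqref{eq:tail} with $\nu=1/8$, we have
$R\le16K\sum_{i\le1}2^{i/2}\zeta_i$, where $\zeta_i\ge0$ and
$\Pr(\zeta_i>z)\le2e^{-z}$. Convexity gives $\E e^{R/(160K)}\le3$. By
\eqref{eq:tail} with $\nu=i/48$, for $z\ge1$,
\[
 \Pr(R'>48Kz)\le2\sum_{i\ge2}e^{-z\max(1,i/I)}\le6Ie^{-z}
 \le6\Bigl(e+\frac k{dL}\Bigr)e^{-z}.
\]
We also need a bound in terms of $d$. We have $|\tilde D_i|\le2\|\theta\|_1$ and
$w_i\le i$. So \eqref{eq:mean} with $\eta=96K/i$ shows that every term of $R'$
with $i\ge96K$ is at most $192Kd$. For $z\ge4d$, the union bound therefore needs
only the indices $i<96K$, and it gives $Ce^{-z}$. Whichever value $\Lambda$
takes, we obtain $\Pr(R'>48K(4\Lambda+z))\le Ce^{-z}$ for $z\ge0$. Hence
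$\E e^{c(R+2R')}\le e^{C\Lambda}$. By independence across contexts, with
probability at least $1-e^{-L}$,
\begin{equation}\label{eq:R}
 \sum_j(R_j+2R'_j)\le C(k\Lambda+L).
\end{equation}

\emph{Step 3: whole blocks.}
List the blocks $(j,i)$ with $i\ge2$ in the order of their first visits. Reveal
the external randomness and all blocks with $i\le1$ at the outset. Then reveal
the listed blocks one at a time, each in full. The identity of the next block is
determined by what has been revealed, and its entries are fresh draws. Take
$s=1/(24KI\sigma)$. By \eqref{eq:mgf}, the product along the list of
$\exp(-sw_i\tilde D_{j,i}-sw_i\bar D_j/24)$ is a supermartingale. At any time,
the blocks already started form an initial segment of the list. By Ville's
inequality and \eqref{eq:ramp}, with probability at least $1-e^{-L}$, for all $t$,
\[
 m\sum_j\sum_{i=2}^{n_j}w_i\tilde D_{j,i}\ge-\frac18\sum_j\bar G_j-24KILS .
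\]
Combining this with \eqref{eq:decomp} and \eqref{eq:R}, and then using
\eqref{eq:step1}, gives
\begin{equation}\label{eq:gain}
 \sum_jG_j\ge\frac12\sum_j\bar G_j-CS(k\Lambda+IL)
 \ge\frac y{14K}\bigl(\cE_t^+-9kdyS\bigr)-CS(k\Lambda+IL).
\end{equation}

\emph{Step 4: the wealth.}
By Lemma~\ref{lem:wealth}, with probability at least $1-e^{-L}$,
\[
 \log M_t^+\ge\lambda\sum_jG_j-4\lambda^2I^2(VT+\cE_t^+)-L\qquad(t\le T).
\]
The definitions, \eqref{eq:y} and $T\le kIm$ give
\[
 \lambda y=\frac{c_0L}{kdyS},\quad \lambda Sk\Lambda\le L,\quad
 \lambda SI\le1,\quad \lambda^2I^2VT\le L,\quad
 4\lambda^2I^2\le\frac{\lambda y}{28K}.
\]
Substituting \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:plus}
 \log M_t^+\ge L\Bigl(\frac{c\,\cE_t^+}{kdyS}-C\Bigr).
\end{equation}
Either $J=0$ and $S^2\le2$, or $m\le2T/(kI)$. Since
$kdy^2/I=\sqrt{kdLI}\le\Psi(L)$, in both cases $kdyS\le\sqrt2\,\Delta(T,L)$.

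It remains to treat first blocks. In the grid design $\lceil1/v\rceil\le2d$, so
$\cE_t^-\le4kd$. In the single-level design $\theta(1)\ge-\alpha$, so the bet
$(1/8,-1/8)$ has predictable gain at least $\|\theta\|_1/8-\alpha/2$. Using
$\alpha\le2v$ and Lemma~\ref{lem:wealth}, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:minus}
 \log M_t^-\ge\cE_t^-/16-2k-L\qquad\text{for all }t.
\end{equation}
We have excluded at most four events, each of probability at most $e^{-L}$.
Outside them, if $\cE_t\ge C\Delta(T,L)$ with $C$ large, then \eqref{eq:plus} or
\eqref{eq:minus} shows that one account is at least $2e^L$.
\end{proof}

The next two proofs use the facts that $\Delta$ is nondecreasing in both
arguments, and that $\Psi(aL)\le a\Psi(L)$ and $\Delta(aT,aL)\le a\Delta(T,L)$
for $a\ge1$.

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
Let $L_s=\log(4s(s+1)/\gamma)$, and stop when
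$\sum_{s\ge1}M^{2^s,L_s}/(s(s+1))$ reaches $1/\gamma$. The failure probabilities
in Theorem~\ref{thm:boundary} sum to $\gamma$. If $t<\tau$, then
$M_t^{2^s,L_s}<e^{L_s}$ for every $s$. Apply the theorem with
$s=\max\{1,\lceil\log_2t\rceil\}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:grid}]
Let $L_0=\log(4/\gamma)$. Since $\eps\le V$, there is an integer
$T_0\le C(kd/\eps+V\Psi(L)/\eps^2)$ for which $\eps T_0$ exceeds the threshold of
Theorem~\ref{thm:boundary} at $(T_0,L_0)$. The same then holds at
$(2^sT_0,2^sL_0)$ for every $s\ge0$. Stop when
$\sum_{s\ge0}2^{-s-1}M^{2^sT_0,2^sL_0}$ reaches $1/\gamma$. Because
$2^{-s-1}e^{2^sL_0}\ge1/\gamma$, every $Q\in\mathcal Q_\eps$ satisfies
$Q(\tau>2^sT_0)\le4e^{-2^sL_0}$. Summing these tails gives $\E_Q\tau\le CT_0$.
\end{proof}

\subsection{Proof of the minimax lower bound}\label{app:lower}

Fix an audit $\tau$ and let $L=\log(1/\gamma)$. Put $d_0=\lfloor d/2\rfloor$.
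Define a prior $\pi$ on error vectors by
\[
 \theta(2l-1)=-\theta(2l)=\frac{\eps\,\omega_l}{2d_0}\qquad(1\le l\le d_0),
\]
where the $\omega_l$ are independent fair signs, and $\theta(d)=0$ if $d$ is odd.
Then $\|\theta\|_1=\eps$ and $|\theta(a)|\le p_a/2$. For two such vectors,
\[
 [\theta,\theta']:=\sum_a\frac{\theta(a)\theta'(a)}{p_a}
 =\frac\rho{d_0}\sum_l\omega_l\omega'_l ,
\]
where $\rho=\eps^2/(2V)$ in the single-level design and $\rho=\eps^2d/(2d_0)$ in
the grid design. In both, $\eps^2\le\rho\le2\eps^2/V$. The total variation
distance between $(p+\theta)^{\otimes m}$ and $(p-\theta)^{\otimes m}$ is at most
$\delta_m$, where $\delta_1=\eps$ and, by Pinsker's inequality,
$\delta_m=\sqrt{2m\rho}$ for $m\ge2$.

\begin{lemma}[Reusing contexts]\label{lem:reuse}
Suppose that the integers $1\le m\le T$ satisfy both of the following conditions.
\begin{enumerate}
\item[(a)] Either $T=m$, or $T\le\frac12km\max\{1,1/(20\delta_m)\}$.
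\item[(b)] Either $m=1$, or $Tm\rho^2\le d_0L/8$.
\end{enumerate}
Then some stable $Q$ with $\|\theta_j\|_1=\eps$ for all $j$ has
$Q(\tau\le T)\le0.7$.
\end{lemma}

\begin{proof}
For a block of outcomes $b\in[d]^m$, put
\[
 r_\theta(b)=\prod_{s\le m}\Bigl(1+\frac{\theta(b_s)}{p_{b_s}}\Bigr),\qquad
 \underline r_\theta=\min(r_\theta,r_{-\theta})\le\sqrt{r_\theta r_{-\theta}}\le1 .
\]
First allow infinitely many contexts, with independent errors drawn from $\pi$.
Visit them in the order $1,2,\dots$, in blocks of $m$ rounds, never returning to
one that has been left. Suppose that the current context has error $\theta$ and
has produced the blocks $b^1,\dots,b^i$. Let
\[
 Z_i=\int\prod_{l\le i}\underline r_{\theta'}(b^l)\,\pi(d\theta').
\]
This is a nonincreasing sequence in $[0,1]$. If $Z_i<1/2$, move to the next
context. Otherwise stay with probability
$\underline r_\theta(b^i)/r_\theta(b^i)$, and move on with the remaining
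probability. Let $\bar Q$ be the law of the observations, averaged over the
errors. Run the audit on the sequence $(\min(X_t,k),B_t)$.

\emph{The auditor gains little evidence.}
Given the errors, the probability of an observed history factors over contexts.
So, given the past and the fact that the current context receives a block
$i+1$, the posterior of its error has $\pi$-density
$Z_i^{-1}\prod_{l\le i}\underline r_\theta(b^l)$. This density is at most $2$,
and it is invariant under $\theta\mapsto-\theta$. The same holds for a new
context. Let $\bar r$ be the posterior mean of $r_\theta$, which is the
predictive likelihood ratio of the next block. Define
\[
 \phi(z)=\tfrac12\{(1+z)^m+(1-z)^m\}-1,\qquad\text{so that}\quad0\le\phi(z)\le\cosh(mz)-1 .
\]
We have $\E_p[r_\theta r_{\theta'}]=(1+[\theta,\theta'])^m$. Symmetry of the
posterior removes the odd powers, and the density bound then gives
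\[
 \E_p\bar r^{\,2}\le1+4\,\E_{\pi\otimes\pi}\phi([\theta,\theta'])
 \le1+4\bigl(e^{m^2\rho^2/(2d_0)}-1\bigr)\le e^{2m^2\rho^2/d_0}.
\]
If $m=1$, then $\phi=0$ and $\E_p\bar r^{\,2}=1$.

Let $P$ use the same conditional law of $X_t$ given the observed past as
$\bar Q$, but draw each $B_t$ afresh from $p$. Then $P$ induces a null law for
the audit. Over the first $\lceil T/m\rceil\le2T/m$ blocks, $d\bar Q/dP$ is the
product of the predictive ratios. By iterated conditioning and (b), its second
moment under $P$ is at most $e^{L/2}$. Cauchy--Schwarz now gives
\[
 \bar Q(\tau\le T)\le\sqrt{\gamma e^{L/2}}=\gamma^{1/4}\le1/2 .
\]

\emph{The first $k$ contexts usually suffice.}
Let $n=\lfloor1/(20\delta_m)\rfloor$. Since
$\E_p\underline r_\theta\ge1-\delta_m$, a context receives more than $n$ blocks
with probability
\[
 \E_p\bigl[Z_n\mathbf 1\{Z_n\ge1/2\}\bigr]\ge2\E_pZ_n-1\ge1-2n\delta_m\ge0.9 .
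\]
By Markov's inequality, with probability at least $0.8$, at least half of the
first $k$ contexts do so. By (a), context $k+1$ is therefore visited by time $T$
with probability at most $0.2$. (If $T=m$, only one context is visited.)

Modify the process so that it stays in context $k$ forever once it gets there.
The two processes can be coupled to agree until the original one visits context
$k+1$. So the modified process has $\tau\le T$ with probability at most $0.7$.
The same bound holds for some fixed choice of $\theta_1,\dots,\theta_k$, and this
choice defines the required stable law.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:grid}]
Whenever $Q(\tau\le T)\le0.7$, we have $\E_Q\tau\ge0.3(T+1)$. We find such a $Q$
for three values of $T$. The case $T=0$ is trivial.

First take $T=\lfloor\frac k2\max\{1,1/(20\eps)\}\rfloor$, and apply
Lemma~\ref{lem:reuse} with $m=1$.

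Next take $T=\lfloor L/(2\rho)\rfloor$, and use one context with a fixed error
from the support of $\pi$. The likelihood ratio has second moment
$(1+\rho)^T\le e^{L/2}$, so $Q(\tau\le T)\le1/2$ as above.

Finally take
\[
 T=\Bigl\lfloor\frac{\max\{\sqrt{kd_0L},\,(k^2d_0L)^{1/3}\}}{40\rho}\Bigr\rfloor,
 \qquad m_0=\frac{d_0L}{8T\rho^2}.
\]
According to which term attains the maximum, $T\le km_0/4$ or
$T\le k\sqrt{m_0/\rho}/80$. If $m_0\ge1$, let $m=\min\{T,\lfloor m_0\rfloor\}$.
Condition (b) holds. Either $m=T$ or $m\ge m_0/2$, so (a) holds as well. If
$m_0<1$, then $T\le\max\{k/4,k/(80\eps)\}$, which the first case covers. Since
$d_0\ge d/3$ and $1/\rho\ge V/(2\eps^2)$, the three cases prove the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply Theorem~\ref{thm:grid} with $d=2$ and $V=2\alpha(1-\alpha)$. Then
$\Lambda\le2$ and $\sqrt{kL}\le k^{2/3}L^{1/3}+L$.
\end{proof}

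\subsection{Proof for table-based audits}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
\emph{Upper bound.}
Let $L=\log(1/\gamma)$ and $b=\eps/(16V)\le1/32$. Average the wealth of the bets
$g_t=b\,\omega_{X_t}(1,-1)$ over all $\omega\in\{\pm1\}^k$. This average $M_t$ is
a function of $\mathsf N_t$. Apply Lemma~\ref{lem:wealth} to the correct sign
vector. Under $Q\in\mathcal Q_\eps$, with probability at least $1-e^{-z}$, we
have $\log M_t\ge b\eps t/2-k-z$ for all $t$. Integrating over $z$ gives
$\E_Q\tau\le CV(k+L)/\eps^2$.

\emph{Lower bound.}
The term $VL/\eps^2$ follows from Theorem~\ref{thm:single}. For the other term,
fix a table-based audit. Again allow infinitely many contexts, visited in order,
and run the audit on $(\min(X_t,k),B_t)$. Its decision is a function of the full
table, which we still denote by $\mathsf N_t$. Call the outcome $B_t=1$ a hit.
Context $j$ has hit probability $\alpha+\omega_j\eps/2$, where the $\omega_j$ are
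independent fair signs.

We define a joint law $\bar Q$ of signs and data by induction on $t$. For a table
$\mathsf n$ with total $t$ and last nonempty row $j$, put
\[
 a_\pm(\mathsf n)=\bar Q(\mathsf N_t=\mathsf n,\ \tau\ge t,\ \omega_j=\pm1).
\]
If $\mathsf N_t=\mathsf n$ and $\tau>t$, stay in context $j$ with probability
$\min\{a_+(\mathsf n),a_-(\mathsf n)\}/a_{\omega_j}(\mathsf n)$, and otherwise
move to $j+1$. After time $\tau$, never change context.

Given $\mathsf N_t$, $X_{t+1}$ and the event $\{\tau>t\}$, the sign of context
$X_{t+1}$ is fair, so the next hit has probability $\alpha$. Let $P$ be the null
law that has the same probability of moving as $\bar Q$, given $\mathsf N_t$ and
$\{\tau>t\}$. By induction on $t$,
\[
 \bar Q(\mathsf N_t=\mathsf n,\ \tau\ge t)=P(\mathsf N_t=\mathsf n,\ \tau\ge t)
 \qquad\text{for all }t\text{ and }\mathsf n.
\]
Hence $\bar Q(\tau<\infty)\le\gamma$.

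We now show that contexts are left slowly. Condition on the event that context
$j$ is entered with given earlier rows. Let $u_i(s)$ be the conditional
probability that its first $i$ visits contain $s$ hits and that it receives
another visit with the audit still running. This mass is split equally between
the two signs, and $u_0$ is the unit mass at zero. Let $\Gamma$ denote
convolution with the $\mathrm{Bernoulli}(\alpha)$ law, and let
$\nabla u(s)=u(s-1)-u(s)$. After the next visit, the masses carrying the two
signs are
\[
 \tfrac12\Gamma u_i\pm\tfrac\eps4\nabla u_i .
\]
The rule above removes only their difference. So the probability of leaving just
after visit $i+1$ is at most $\frac\eps2\|\nabla u_i\|_1$.

Write $u_{i+1}=\Gamma u_i-e_{i+1}$, where $e_{i+1}\ge0$ is the mass removed by
departure or rejection. Then $\sum_l\|e_l\|_1\le1$ and
\[
 u_i=\Gamma^iu_0-\sum_{l=1}^i\Gamma^{i-l}e_l .
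\]
The Bernoulli characteristic function has modulus at most $e^{-2vz^2/\pi^2}$ on
$[-\pi,\pi]$. By Fourier inversion, every $\mathrm{Binomial}(i,\alpha)$
probability is therefore at most $1/\sqrt{v(i+1)}$. Binomial laws are unimodal,
so $\|\nabla\Gamma^if\|_1\le2\|f\|_1/\sqrt{v(i+1)}$ for every summable $f$.
Consequently $\sum_{i<n}\|\nabla u_i\|_1\le8\sqrt{n/v}$. For
$n=\lfloor v/(1600\eps^2)\rfloor$, the probability that context $j$ is left after
at most $n$ visits is thus at most $4\eps\sqrt{n/v}\le0.1$.

Let $T=\lfloor k(n+1)/2\rfloor$. If context $k+1$ is visited by time $T$, then
more than half of the first $k$ contexts were left after at most $n$ visits. By
Markov's inequality, this has probability at most $0.2$. As in
Lemma~\ref{lem:reuse}, make the process stay in context $k$ forever and then fix
the signs. This gives $Q\in\mathcal Q_\eps$ with $Q(\tau\le T)\le\gamma+0.2$, and
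hence $\E_Q\tau\ge c\,kv/\eps^2$.
\end{proof}

\end{document}
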